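\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Computability for Regular PDE Solutions\\ with Computable Inputs and Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about a Partial Differential Equation (PDE) is whether a Turing machine can approximate its solution to any prescribed accuracy. Suarez Cardona, Boche and Kutyniok gave sufficient conditions in terms of a least-squares loss on the cube, using discrete gradient flows and Sobolev cubatures. We give a short proof that uses neither.

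Suppose that the loss is differentiable and grows quadratically at its minimizer in $H^k$, that the minimizer has absolutely continuous derivatives up to order $k$, and that a single algorithm evaluates the operator on rational polynomials in the supremum norm. We show that the minimizer is an $H^k$-computable solution if and only if the equation is solvable and its data have computable moments. Solvability, computable data and the single algorithm are tacit in the original statement, and we show that it fails without any one of them.

The proof lists finitely many polynomials and deletes those whose loss is seen to be too large. It needs no convexity, no Lipschitz gradient and no derivative of the operator. It gives no bound on the running time.
\end{abstract}

\section{Introduction}

Convergence of a numerical method for a PDE does not by itself tell a machine when to stop. Turing computability asks for more: given $N$, an algorithm must halt and return an approximation with error at most $2^{-N}$. For equations without a solution formula, one would like to deduce this from the structure of the problem.

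Suarez Cardona, Boche and Kutyniok~\cite{SBK} do so for boundary value problems
\begin{equation}\label{eq:pde}
\begin{cases}
\cN[u]=f & \text{in }\Omega:=(-1,1)^d,\\
u=g & \text{on }\partial\Omega,
\end{cases}
\end{equation}
with a possibly nonlinear operator $\cN$. They study the loss
\begin{equation}\label{eq:loss}
\cL[u]:=\|\cN[u]-f\|_{H^a(\Omega)}^2+\|u-g\|_{H^b(\partial\Omega)}^2,\qquad u\in H^k(\Omega).
\end{equation}
Their main computability theorem \cite[Theorem~6.15]{SBK} makes the following assumptions. The loss is differentiable, convex and coercive, and grows quadratically at a minimizer $u^*$. Its cubature approximations have Lipschitz gradients. Both $\cN$ and $\nabla\cN$ take $C^0$-computable values on polynomials. Finally, the data are sufficiently smooth, and $u^*\in AC^{k'-1}(\Omega)\cap BV^{k'}(\Omega)$ with $k'>\max\{k,k+2a,k+2b\}$. The conclusion is that $u^*$ is an $H^k$-computable solution of \eqref{eq:pde} almost everywhere.

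Three premises are left unstated there: the equation has a solution, the data are computable, and one algorithm evaluates $\cN$ on all rational polynomials. None of them can be omitted (Section~\ref{sec:tacit}), so we make them explicit. Once the hypothesis on $\cN$ is read in this way, our proof covers every instance in which the conclusion is true (Corollary~\ref{cor:full}).

The idea is as follows. Regularity gives a finite list of rational polynomials, one of which is very close to $u^*$. For each polynomial on the list, we compute better and better lower bounds on its loss, and we delete it if a bound becomes too large. By differentiability, the close polynomial is never deleted. By quadratic growth, every distant polynomial eventually is. We wait until the survivors are close to one another and return any of them.

\section{Related Work}

Computability in function spaces is developed in the book of Pour-El and Richards~\cite{PR}. For losses of the form \eqref{eq:loss}, the closest work is~\cite{SBK}, from which we take the setting and the statement. We know of no other proof of its main theorem. The argument there runs an explicit Euler scheme on a cubature of the loss, and estimates the approximation, integration and optimization errors separately.

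Our argument rests on a classical principle of computable analysis: a unique solution in an effectively compact set can be found by excluding everything else. Brattka and Gherardi~\cite[Section~8]{BG} give general formulations. Collins and Gra\c{c}a~\cite{CG} compute unique solutions of ordinary differential equations by exhaustive search. Quadratic growth is a modulus of uniqueness in the sense of Kohlenbach~\cite{Koh}; see~\cite{KLN} for the link with growth conditions in optimization. We claim no novelty for this principle, and we prove directly the form that we need.

Certified solvers, such as those in~\cite{MFDL}, convert an \emph{upper} bound on the residual into an error bound. For $a>0$, the hypotheses of~\cite{SBK} do not provide arbitrarily accurate upper bounds, because a $C^0$-computable function can have a non-computable Sobolev norm. Phenomena of this kind go back to Myhill~\cite{Myh}; see~\cite{MY} for Sobolev spaces. Boche, Pohl and Poor~\cite[Theorem~3]{BPP} show that the Dirichlet energy of a computable continuous function on the circle, when finite, can be approximated from below but need not be computable. Lemma~\ref{lem:below} is the analogue of their positive statement for integer orders on a cube.

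The polynomial approximation in Lemma~\ref{lem:list} uses the kernel from Landau's proof of the Weierstrass theorem~\cite{Lan}.

\section{Contributions}

\begin{itemize}
\item \textbf{A short proof}: Theorem~\ref{thm:main} follows from two elementary lemmas and one loop. These replace the error decomposition, the convergence theory of gradient descent, the Chebyshev and cubature estimates, the computability of cubatures and Euler iterates, and the reconstruction problem (items 4.12, 4.13, 5.6, 5.12, 6.9, 6.10 and 6.17 of~\cite{SBK}). We use no result of~\cite{SBK}. Our only external inputs are textbook facts on extension, traces and density in Sobolev spaces.

\item \textbf{Fewer structural hypotheses}: We keep differentiability and quadratic growth at $u^*$, computability of $\cN$ on rational polynomials, and one extra derivative of $u^*$. We drop convexity, the Lipschitz condition and the computability of $\nabla\cN$. Beyond square integrability, the data need only the regularity that makes the loss finite.

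\item \textbf{Exact scope}: Under the hypotheses that we keep, $u^*$ is an $H^k$-computable solution exactly when \eqref{eq:pde} is solvable and the data have computable moments. One-dimensional examples show that neither the tacit premises nor the regularity assumption can be removed.
\end{itemize}

\section{Variational Framework}

We first fix the norms. Let $Q$ be $\Omega$ or one of its $2d$ faces. For an integer $s\ge0$, set
\[
\|v\|_{H^s(Q)}^2:=\sum_{|\alpha|\le s}\|\partial^\alpha v\|_{L^2(Q)}^2,
\]
and let $H^{-s}(Q)$ be the dual of $H_0^s(Q)$. A squared norm on $\partial\Omega$ is the sum of the squared norms on the faces; Remark~\ref{rk:conv} treats other conventions. For $d=1$ the faces are points, and integration over them is evaluation. We write $\|\cdot\|$ for the norm of $H^k(\Omega)$.

\begin{definition}\label{def:loss}
Let $k\ge1$, $a$ and $b\le k-1$ be integers. Let $\cN:H^k(\Omega)\to H^a(\Omega)$ be a map, $f\in H^a(\Omega)\cap L^2(\Omega)$ and $g\in H^b(\partial\Omega)\cap L^2(\partial\Omega)$. The functional \eqref{eq:loss} is called a \emph{PDE loss}.
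\end{definition}

This includes the losses of \cite[Definition~6.11]{SBK}, where $a\le k/2$ and $b\le k/2-1/4$ are integers, and $k\ge1$ is needed for the trace to exist.

\begin{definition}
Let $u^*$ minimize $\cL$ over $H^k(\Omega)$, and put $\cE[u]:=\cL[u]-\cL[u^*]$. The loss satisfies the \emph{quadratic growth condition (QGC)} at $u^*$ if, for some $\mu>0$,
\begin{equation}\label{eq:lower}
\cE[u]\ge\mu\|u-u^*\|^2\qquad\text{for all }u\in H^k(\Omega).
\end{equation}
\end{definition}

By decreasing $\mu$, we take it to be rational. If $\cL$ is Fr\'echet differentiable at the minimizer $u^*$, its derivative there is zero, so $\cE[u]=o(\|u-u^*\|)$. Hence there is a rational $r>0$ such that
\begin{equation}\label{eq:upper}
\cE[u]\le\|u-u^*\|\qquad\text{whenever }\|u-u^*\|\le r.
\end{equation}

\section{Finite-Dimensional Approximations}

This section constructs the list of candidates. Let $\cP$ be the set of polynomials with rational coefficients. Their $H^k(\Omega)$ inner products are rational and can be computed exactly.

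\begin{lemma}\label{lem:list}
Let $u\in W^{k,\infty}(\Omega)\cap W^{k+1,1}(\Omega)$. There is an algorithm that, given a rational $\eps>0$, lists a finite set $F_\eps\subset\cP$ containing some $q$ with $\|q-u\|\le\eps$.
\end{lemma}

\begin{proof}
A bounded Lipschitz domain has a linear extension operator that is bounded on all the spaces $W^{m,t}$, $m\ge0$, $1\le t\le\infty$ \cite[Chapter~VI, Theorem~5]{Ste}. Applying it and a cutoff, extend $u$ to $U\in W^{k,\infty}(\R^d)\cap W^{k+1,1}(\R^d)$ supported in $[-2,2]^d$. For $v=\partial^\alpha U$ with $|\alpha|\le k$,
\[
\|v(\cdot-y)-v\|_{L^2}^2\le2\|v\|_{L^\infty}\|v(\cdot-y)-v\|_{L^1}\le2\|v\|_{L^\infty}\|\nabla v\|_{L^1}|y|.
\]
Thus $\|U(\cdot-y)-U\|_{H^k(\R^d)}\le C|y|^{1/2}$.

For $n\ge1$, let $K_n(y):=c_n(9d-|y|^2)_+^n$, with $c_n$ chosen so that $\int K_n=1$. We have $|x-z|^2\le9d$ for $x\in\Omega$ and $z\in[-2,2]^d$. So $u_n:=(K_n*U)|_\Omega$ is a polynomial of total degree at most $2n$. Polar coordinates and the Beta integral give $\int|y|^2K_n(y)\,dy=9d^2/(2n+d+2)$. By the inequalities of Minkowski and Jensen, there is an integer $M$ such that, for all $n$,
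\[
\|u_n\|\le M,\qquad\|u_n-u\|\le C\int|y|^{1/2}K_n(y)\,dy\le Mn^{-1/4}.
\]

Given $\eps$, choose $n\ge(2M/\eps)^4$, so that $\|u_n-u\|\le\eps/2$. By Gram--Schmidt and rational rescaling, compute an $H^k$-orthogonal basis $e_1,\dots,e_D\in\cP$ of the polynomials of total degree at most $2n$, with $1\le\|e_i\|\le2$. Output
\[
F_\eps:=\Big\{\sum_{i=1}^Dt_ie_i:\ t_i\in\frac{\eps}{4D}\Z,\ |t_i|\le M\Big\}.
\]
The coordinates of $u_n$ in this basis lie in $[-M,M]$. Rounding them towards zero gives $q\in F_\eps$ with $\|q-u_n\|\le\eps/2$.
\end{proof}

The algorithm never computes $U$ or $u_n$. It depends on $u$ only through the integer $M$.

\section{Computability Theory in Sobolev Spaces}

We use the following standard notions~\cite{PR}. A property holds \emph{uniformly} in a parameter if a single algorithm, given that parameter, witnesses it.

\begin{definition}
Let $X$ be $C^0(\overline\Omega)$ or $H^s(\Omega)$ with $s\ge0$. A function $v\in X$ is \emph{$X$-computable} if an algorithm, given $N$, returns $p_N\in\cP$ with $\|v-p_N\|_X\le2^{-N}$.
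\end{definition}

For $C^0$ this is \cite[Definition~6.1]{SBK}. For $H^k$, the $p_N$ form a sequence of the kind required by \cite[Definition~6.2]{SBK}. From the data we need less.

\begin{definition}
A function $v\in L^2(Q)$ has \emph{computable moments} if $\int_Qv\phi$ is a computable real, uniformly in the rational polynomial $\phi$. On $\partial\Omega$ we require this on each face. A real number is \emph{left-computable} if it is the supremum of a computable sequence of rationals, and \emph{right-computable} if its negative is left-computable.
\end{definition}

By the Cauchy--Schwarz inequality, $C^0$-computable and $L^2$-computable functions have computable moments, uniformly in their algorithms.

\subsection{Computability of PDE Solutions}

We collect the hypotheses and state the theorem.

\begin{assumption}\label{ass}
The PDE loss $\cL$ has a minimizer $u^*\in H^k(\Omega)$, and:
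\begin{enumerate}
\item[(A1)] $\cL$ is Fr\'echet differentiable at $u^*$ and satisfies the QGC there;
\item[(A2)] $\cN[p]$ is $C^0$-computable, uniformly in $p\in\cP$;
\item[(A3)] $u^*\in W^{k,\infty}(\Omega)\cap W^{k+1,1}(\Omega)$.
\end{enumerate}
\end{assumption}

Conditions (A1) and (A2) are part of \cite[Assumption~6.14]{SBK}, with the uniformity made explicit. Condition (A3) follows from $u^*\in AC^{k'-1}(\Omega)$ with $k'\ge k+1$. Indeed, the derivatives of order at most $k$ are then absolutely continuous, so they are bounded and have integrable gradients.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $f$ and $g$ have computable moments.
\begin{enumerate}
\item[(i)] If \eqref{eq:pde} has a solution in $H^k(\Omega)$, then $u^*$ is $H^k$-computable and solves \eqref{eq:pde} almost everywhere.
\item[(ii)] Whether or not \eqref{eq:pde} is solvable, $u^*$ is $H^k$-computable if $\cL[u^*]$ is right-computable.
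\end{enumerate}
\end{theorem}

The proof needs one more lemma, which bounds Sobolev norms from below.

\begin{lemma}\label{lem:below}
Let $s\in\Z$, and let $v\in H^s(Q)\cap L^2(Q)$ have computable moments. Then $\|v\|_{H^s(Q)}^2$ is left-computable, uniformly in the algorithm for the moments.
\end{lemma}

\begin{proof}
Let $w:=\prod_i(1-x_i^2)^{|s|}$, where $x_i$ runs over the coordinates of $Q$. Let $\cT_s$ be the set of products of $w$ with nonzero rational polynomials in these coordinates. These products lie in $H_0^{|s|}(Q)$, since their derivatives of order less than $|s|$ vanish on $\partial Q$. They are dense in $H_0^{|s|}(Q)$ and in $L^2(Q)$: for $\psi\in C_c^\infty(Q)$, approximate $\psi/w$ by rational polynomials in $C^{|s|}(\overline Q)$ and multiply by $w$. Integration by parts for $s\ge0$, and the definition of the norm for $s<0$, now give
\[
\|v\|_{H^s(Q)}^2=
\begin{cases}
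\displaystyle\sum_{|\alpha|\le s}\ \sup_{\phi\in\cT_s}\frac{\big(\int_Qv\,\partial^\alpha\phi\big)^2}{\|\phi\|_{L^2(Q)}^2}, & s\ge0,\\[3ex]
\displaystyle\sup_{\phi\in\cT_s}\frac{\big(\int_Qv\,\phi\big)^2}{\|\phi\|_{H^{-s}(Q)}^2}, & s<0.
\end{cases}
\]
The set $\cT_s$ can be enumerated, and each quotient is computable from the moments of $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If \eqref{eq:pde} is solvable, then $\cL[u^*]=0$. So $\cN[u^*]=f$ and $u^*|_{\partial\Omega}=g$, and these identities hold almost everywhere because $f$ and $g$ are in $L^2$. It therefore suffices to prove (ii).

Apply Lemma~\ref{lem:below} to $\cN[p]-f$ on $\Omega$ and to $p-g$ on each face. Since $\cL[u^*]$ is right-computable, $\cE[p]=\cL[p]-\cL[u^*]$ is left-computable, uniformly in $p\in\cP$.

Given $N$, put $\delta:=2^{-N}/3$ and $\eps:=\min\{r,\delta,\mu\delta^2\}$, and run the following procedure.
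\begin{quote}
List the set $F_\eps$ of Lemma~\ref{lem:list} for $u^*$. In parallel for all $p\in F_\eps$, generate the rational lower bounds for $\cE[p]$, and delete $p$ when one of them exceeds $\eps$. As soon as the remaining set has diameter at most $2\delta$, return any of its members.
\end{quote}
The stopping test is decidable, because squared distances in $\cP$ are rational.

Let $q\in F_\eps$ satisfy $\|q-u^*\|\le\eps$. By \eqref{eq:upper} we have $\cE[q]\le\eps$, so $q$ is never deleted. If $\|p-u^*\|>\delta$, then \eqref{eq:lower} gives $\cE[p]>\mu\delta^2\ge\eps$, so $p$ would be deleted after finitely many steps. Since $F_\eps$ is finite, the procedure stops. Its output $p_N$ satisfies
\[
\|p_N-u^*\|\le\|p_N-q\|+\|q-u^*\|\le2\delta+\eps\le2^{-N}.\qedhere
\]
\end{proof}

The conditions in part (i) are also necessary.

\begin{corollary}\label{cor:full}
Under Assumption~\ref{ass}, $u^*$ is an $H^k$-computable solution of \eqref{eq:pde} if and only if \eqref{eq:pde} is solvable in $H^k(\Omega)$ and $f,g$ have computable moments. In particular, this equivalence holds under the hypotheses of \cite[Theorem~6.15]{SBK}, with the computability of $\cN$ read as in \textup{(A2)}.
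\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}(i). Necessity is proved in Appendix~\ref{app}.
\end{proof}

\subsection{Scope of the Elimination Argument}

\begin{remark}[Constants and running time]
The algorithm contains the three rational constants $\mu$, $r$ and $M$. We do not claim that they can be computed from $\cN$, $f$ and $g$. The stopping rule in~\cite{SBK} likewise depends on growth and regularity constants. We obtain no bound on the running time, and make no claim about the separate complexity statements of \cite[Corollary~6.18]{SBK}.
\end{remark}

\begin{remark}[Computable loss values]\label{rk:easy}
Suppose that $\cL[p]$ is a computable real, uniformly in $p\in\cP$. This holds, for example, under (A2) when $a=b=0$ and the data are $L^2$-computable. By \eqref{eq:upper} and density, $\cL[u^*]=\inf_{p\in\cP}\cL[p]$ is then right-computable. So Theorem~\ref{thm:main}(ii) applies even if \eqref{eq:pde} has no solution.

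If moreover $\cL[u^*]=0$, one can simply search for $p\in\cP$ with $\cL[p]<\mu4^{-N}$, and (A3) is not needed. Example~\ref{ex:reg} shows that no argument which ignores regularity can prove the general theorem.
\end{remark}

\begin{remark}[Conventions]\label{rk:conv}
Three conventions are not fixed in~\cite{SBK}. The proof accommodates the following alternatives.

First, differentiability may be meant in the G\^ateaux sense. A convex loss with a G\^ateaux gradient everywhere is finite and lower semicontinuous on a Banach space, hence locally Lipschitz. Then \eqref{eq:upper} holds after dividing $\cE$ and $\mu$ by a large integer.

Second, the extra regularity may be fractional. If $u^*\in H^{k+\theta}(\Omega)$ with $0<\theta\le1$, the translation estimate in Lemma~\ref{lem:list} holds with $|y|^\theta$. Taking $\theta$ rational, the same proof works with the rate $n^{-\theta/2}$.

Third, the boundary norm may be any norm dominated by the facewise $H^{\max\{b,0\}}$-norm, such as a dual norm on the whole surface. Suppose that \eqref{eq:pde} is solvable, and let $\widetilde\cL$ be the loss formed with that facewise norm. The trace theorem gives
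\[
c\,\cL[u]\le\widetilde\cL[u]\le\cL[u]+C\|u-u^*\|^2
\]
for some $c,C>0$. So $\widetilde\cL$ inherits (A1), and Theorem~\ref{thm:main}(i) applies to it.
\end{remark}

\section{Computability of PDE Solutions: Examples}

The examples below delimit the theorem and are not used in its proof. In all of them $d=1$, $b=0$, the data are smooth, and $\cN$ is continuous and affine. The quadratic part of $\cL$ is equivalent to $\|u\|^2$ by the Poincar\'e inequality. Hence $\cL$ is differentiable, convex and coercive, and satisfies the QGC at its unique minimizer. Each cubature of $\cL$ is quadratic in the coefficients, so its gradient is Lipschitz.

\subsection{The Three Tacit Premises}\label{sec:tacit}

Here $k=1$ and $a=0$, and every minimizer is smooth on $[-1,1]$. Each example violates exactly one of the premises.

\begin{example}[Non-computable data]
Let $\cN[u]=u'$, $f=0$ and $g\equiv c$, where $c$ is a non-computable real. The solution $u^*\equiv c$ is not $H^1$-computable, since its integral is $2c$. Thus smoothness does not imply computability, contrary to \cite[Lemma~6.17]{SBK}.
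\end{example}

\begin{example}[No solution]
Let $\cN[u]=u'$, $f=1$ and $g=0$. The minimizer is $u^*(x)=x/2$. It has loss $1$ and does not solve \eqref{eq:pde}.
\end{example}

\begin{example}[No single algorithm for $\cN$]
Let $\ell_j$ be the Legendre polynomials, and let $(c_j)_{j\ge0}$ be a non-computable sequence in $\{1/4,1/2\}$. The operator defined by $S\ell_j:=c_j\ell_{j+1}$ has norm at most $1/2$ on $L^2(\Omega)$. Put $\cN[u]:=u'-Su'$, $f=1$ and $g(\pm1)=\pm1$. Then $\cN$ maps each polynomial with computable coefficients to another such polynomial. The solution is given by
\[
u^*(-1)=-1,\qquad(u^*)'=\sum_{j\ge0}\gamma_j\ell_j,\qquad\gamma_0:=1,\quad\gamma_{j+1}:=c_j\gamma_j.
\]
It is smooth because $\gamma_j\le2^{-j}$. If it were $H^1$-computable, the sequence $(\gamma_j)$ would be computable, and so would $(c_j)$.
\end{example}

\subsection{Residuals of Positive Order}

Now let $k=2$ and $a=1$. We use a variant of Myhill's construction~\cite{Myh}.

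\begin{lemma}\label{lem:h}
There is a $C^0$-computable $h\in H^1(-1,1)$ that vanishes on $[0,1]$ and for which neither $\|h'\|_{L^2}$ nor $\|h\|_{H^1}$ is computable.
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{example}[Regularity cannot be dropped]\label{ex:reg}
Let $\cN[u]=u'-h$ and $f=0$. Put $u^*(x):=\int_{-1}^xh$ and $g:=u^*|_{\partial\Omega}$. The data are computable, (A1) and (A2) hold, and $u^*$ solves \eqref{eq:pde}. But $u^*$ is not $H^2$-computable, since $\|(u^*)''\|_{L^2}=\|h'\|_{L^2}$.
\end{example}

\begin{example}[The condition on the minimum cannot be dropped]
Define $Tu(x):=u'(2x-1)-u'(-1)$ for $x\ge0$, and $Tu(x):=0$ for $x<0$. Let $\cN[u]:=Tu+u(1)h$, $f=0$ and $g=1$. The functions $Tu$ and $h$ live on opposite halves of $\Omega$, so
\[
\cL[u]=\|Tu\|_{H^1}^2+\|h\|_{H^1}^2\,u(1)^2+(u(1)-1)^2+(u(-1)-1)^2.
\]
The first term is at least $2\|u''\|_{L^2}^2$ and vanishes on affine functions. Hence $u^*$ is affine, with $u^*(-1)=1$ and $u^*(1)=1/(1+\|h\|_{H^1}^2)$. Assumption~\ref{ass} holds and the data are rational, yet $u^*$ is not computable. Without solvability, therefore, even the computability half of the conclusion can fail.
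\end{example}

\section{Conclusion}

For a solvable equation with computable data and a uniformly computable operator, the theorem of~\cite{SBK} reduces to three facts. Regularity confines the search to a finite list. Moments give lower bounds on the loss. Differentiability and quadratic growth let those bounds separate close candidates from distant ones. No optimization scheme or quadrature rule is needed to establish computability. The search is exhaustive, and it leaves open how efficiently the solution can be computed.

\appendix
\section{Appendix}\label{app}

This appendix contains the two deferred proofs. Neither is used in Theorem~\ref{thm:main}.

\begin{proof}[Proof of necessity in Corollary~\ref{cor:full}]
Let $u^*$ be an $H^k$-computable solution, with approximants $p_N\in\cP$. Then \eqref{eq:pde} is solvable. The trace theorem gives $\|p_N-g\|_{L^2(\partial\Omega)}\le C2^{-N}$, so $g$ has computable moments.

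When $2^{-N}\le r$, inequality \eqref{eq:upper} gives $\cL[p_N]\le2^{-N}$. For $\phi$ in the set $\cT_a$ from the proof of Lemma~\ref{lem:below}, it follows that
\[
\Big|\int_\Omega(\cN[p_N]-f)\,\phi\Big|\le2^{-N/2}\|\phi\|_{H^{|a|}(\Omega)}.
\]
By (A2), $\int f\phi$ is therefore computable, uniformly in $\phi\in\cT_a$. Given any $\psi\in\cP$, we can search for $\phi\in\cT_a$ with $\|\psi-\phi\|_{L^2}$ below any prescribed tolerance. Since $|\int f(\psi-\phi)|\le\|f\|_{L^2}\|\psi-\phi\|_{L^2}$, the function $f$ has computable moments.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:h}]
Let $\nu$ be a computable injection of the positive integers into themselves with undecidable range. For $j\ge1$, let $h_j$ be the tent function supported on $[-2\cdot4^{-j},-4^{-j}]$ with slopes $\pm2^{j-\nu(j)}$. Then
\[
\|h_j\|_{C^0}\le2^{-j},\qquad\|h_j'\|_{L^2}^2=4^{-\nu(j)}.
\]
The series $h:=\sum_jh_j$ converges effectively in $C^0$, so $h$ is $C^0$-computable. The supports are disjoint, so the series also converges in $H^1$, and $\|h'\|_{L^2}^2=\sum_j4^{-\nu(j)}$. The base-four digits of this number are $0$ or $1$ and encode the range of $\nu$, so it is not computable. As $\|h\|_{L^2}$ is computable, $\|h\|_{H^1}$ is not.
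\end{proof}

\end{document}
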